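\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,comma]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{Ex}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor#1\right\rfloor}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Perfect Fairness over Time with Near-Optimal Efficiency\\ and Few Relocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker who allocates the same resources repeatedly can be fair over the whole horizon even if no single allocation is fair. Lodi, Olivier, Pesant and Sankaranarayanan determined how many periods this takes for simplicial and sparse simplicial allocation sets, under weak efficiency requirements and with no limit on relocations between periods. We strengthen both results. For simplicial sets with $n$ stakeholders, perfect fairness is attainable at every feasible horizon $T$ with efficiency within one resource unit of the optimum and $O(1+n/T)$ relocations per period. Both guarantees are tight, the second up to a constant factor. For sparse simplicial sets with $s\ge3$ stakeholders served per period, perfect fairness at the best possible efficiency is attainable in $\ceil{(n-2)/(s-2)}$ periods and, for generic benefits, in no fewer. Finally, we treat all polymatroidal allocation sets and all nonnegative linear benefits. Once the horizon exceeds a polynomial in the dimension, one relocation per period costs nothing in fairness or in horizon, and at most two resource units in efficiency. Among down-closed sets, this is possible only when the convex hull is a polymatroid.
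\end{abstract}

\section{Introduction}\label{sec:intro}

When resources are indivisible, every single allocation may treat some stakeholder badly. If the decision is repeated, the disadvantage can be rotated. Three questions then arise: how many periods are needed, how efficient each period can be, and how much the allocation must change from one period to the next. The last question matters whenever moving a resource is costly, as it is for ambulances.

\citet{lodi2021} formalized this setting. Their main closed-form result (Theorem~11 there) concerns $a$ identical units, each worth $\tau_i$ to stakeholder $i$. It gives the shortest horizon $\bar T$ that admits perfect fairness, and a schedule of that length in which every period yields at least $\min\{a\min_i\tau_i,\max_i\tau_i\}$. This guarantee never exceeds the value of one unit, however many units there are. A second result (Theorem~13 there) treats a divisible resource that can serve only a limited number of stakeholders per period, and the tightness of its efficiency requirement is left open (Remark~14 there). Neither result limits relocations, which are handled computationally. The framework was developed further by \citet{lodi2024}. Other notions of fairness for repeated decisions are studied by \citet{balan2008}, \citet{igarashi2024} and \citet{cookson2025}.

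The strongest related guarantees that we know come from matroid theory. Building on \citet{akrami2025}, \citet{berczi2026} prove that a union of $T$ disjoint bases can be repartitioned into bases whose weights differ by at most the largest element weight. In our terms, this balances efficiency across periods. \citet{mendoza2026} construct sequences of bases in which the count of every element stays within one of its target at all times, and \citet{arndt2026} obtain a constant bound in polynomial time. None of these results bounds the change between consecutive bases. \citet{vdh2012} represent any point of a base polytope by a cyclic sequence of bases in which each element enters at most once. In general, many of these exchanges may be simultaneous, and the weights of the bases are not controlled.

\paragraph{Our Contributions.}
Our first result is for simplicial sets (Theorem~\ref{thm:simplex}). At every feasible horizon, including $\bar T$, we give a perfectly fair schedule whose worst period is within one unit of the optimum for that instance. The schedule relocates at most $\ceil{256n/T}$ units per period. The efficiency bound alone is a special case of \citet{berczi2026}. What is new is that it holds together with a relocation bound of the optimal order.

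Next, for sparse simplicial sets, we find the exact horizon at which sparsity stops costing any efficiency (Theorem~\ref{thm:sparse}). This also shows that the efficiency requirement of \citet{lodi2021} can be improved at their horizon. The proof rests on a balanced form of Carath\'eodory's theorem.

Our most general result extends the simplicial theorem to all integer polymatroids and to benefits with externalities (Theorem~\ref{thm:poly}). Suppose the horizon is at least an explicit polynomial in the number of sites. Then whatever can be allocated in total can be allocated by relocating a single unit per period. The same schedule has near-optimal efficiency in every period, and its deviation from the target is bounded at all intermediate times. A converse (Proposition~\ref{prop:converse}) shows that polymatroids are the natural limit of such a theorem.

Section~\ref{sec:prelim} fixes notation and recalls the theorem that we improve. Section~\ref{sec:simple} treats the simplicial and sparse simplicial cases, and Section~\ref{sec:poly} treats polymatroids. Section~\ref{sec:conclusion} lists what remains open.

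\section{Preliminaries}\label{sec:prelim}

There are $n\ge2$ stakeholders and $m$ sites. The set $\X\subseteq\R^m_{\ge0}$ of feasible allocations is compact and contains $0$. An allocation $x$ gives the benefit vector $\Gamma x$, where $\Gamma\in\R_{\ge0}^{n\times m}$. Its \emph{total benefit} is $w\tr x$, with $w=\Gamma\tr\mathbf 1$. We write $\omega=\max_jw_j$ for the largest value of one unit, $[m]=\{1,\dots,m\}$, and $x(S)=\sum_{j\in S}x_j$ for a set $S$ of coordinates.

\begin{Def}[Schedule]
A \emph{schedule} with $T$ periods is a sequence $x(1),\dots,x(T)$ in $\X$. Its \emph{total} is $d=\sum_tx(t)$. It is \emph{perfectly fair} if all entries of $\Gamma d$ are equal. Its \emph{loss} is
\[
\mu-\min_t w\tr x(t),\qquad\text{where }\mu=w\tr d/T .
\]
It is an \emph{$r$-schedule} if it satisfies the transition constraints $\norm{x(t+1)-x(t)}_1\le2r$ for all $t<T$.
\end{Def}

The loss is nonnegative, so it bounds the distance from the best schedule with the same total and horizon. The unfairness measures of \citet{lodi2021} depend only on $\Gamma d/T$. Their inefficiency of $x$ is $1-w\tr x/\bar f$, where $\bar f=\max_{x\in\X}w\tr x>0$.

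\begin{Def}[Efficiency threshold]
Let $\theta(T)$ be the maximum of $\min_tw\tr x(t)$ over all perfectly fair schedules with $T$ periods, with no transition constraints.
\end{Def}

Thus perfect fairness with inefficiency at most $\bar\eta$ in each of $T$ periods is possible exactly when $\bar\eta\ge1-\theta(T)/\bar f$.

In the \emph{diagonal case}, $m=n$ and $\Gamma=\operatorname{diag}(\tau_1,\dots,\tau_n)$ for integers $\tau_1\ge\dots\ge\tau_n\ge1$. We then put
\[
L=\operatorname{lcm}(\tau_1,\dots,\tau_n),\qquad d^\star_i=\frac L{\tau_i},\qquad D=\sum_id_i^\star,\qquad \bar\tau=\frac{n}{\sum_i1/\tau_i}=\frac{nL}{D}.
\]
An integer total is perfectly fair if and only if it equals $\alpha d^\star$ for an integer $\alpha\ge0$. In that case $\mu=\alpha nL/T$.

\begin{theorem}[\citealp{lodi2021}]\label{thm:old}
In the diagonal case, let $\X=\{x\in\Z^n_{\ge0}:\sum_ix_i\le a\}$ and $\bar T=\ceil{D/a}$. No nonzero schedule with fewer than $\bar T$ periods is perfectly fair. If $\bar T>1$, then $\theta(\bar T)\ge\min\{a\tau_n,\tau_1\}$, and equality holds for some instances.
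\end{theorem}

\section{Simple Cases}\label{sec:simple}

\subsection{Simplicial $\X$}

\begin{theorem}\label{thm:simplex}
Let $\X=\{x\in\Z^m_{\ge0}:\sum_jx_j\le a\}$ for a positive integer $a$, and let $r=\ceil{256m/T}$.
\begin{enumerate}
\item Every $d\in\Z^m_{\ge0}$ with $\sum_jd_j\le aT$ is the total of an $r$-schedule with $T$ periods and loss at most $(1-1/T)\omega$.
\item In the diagonal case, let $T\ge\bar T$ and $\alpha=\floor{aT/D}$. Then
\[
\frac{\alpha nL}{T}-\Bigl(1-\frac1T\Bigr)\tau_1\;\le\;\theta(T)\;\le\;\frac{\alpha nL}{T},
\]
and the lower bound is achieved by a nonzero perfectly fair $r$-schedule.
\item For all $a,T\ge2$ there is a diagonal instance with $\bar T=T$ in which the lower bound in Part~2 is an equality, and no nonzero perfectly fair schedule with $T$ periods is an $r'$-schedule for an integer $r'\le n/T$.
\end{enumerate}
\end{theorem}

We first show how to keep several units from moving at the same time. A \emph{row} is a multiset of $T$ symbols. Once ordered, it describes the positions of one unit over the horizon.

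\begin{lemma}\label{lem:rows}
Consider rows indexed by $\ell$, where row $\ell$ has $n_\ell\ge2$ distinct symbols and $\sum_\ell(n_\ell-1)\le T/128$. The rows can be ordered so that, for every $t$, at most one row has different symbols in periods $t$ and $t+1$.
\end{lemma}

\begin{proof}
Identify period $t$ with the interval $[t-1,t]$, so that changes occur at integer instants. Let $h_\ell$ be the largest power of two not exceeding $T/(n_\ell+1)$. Since $n_\ell+1\le3(n_\ell-1)$, we have $h_\ell\ge32$ and
\[
\sigma:=\sum_\ell\frac1{h_\ell}<\frac6T\sum_\ell(n_\ell-1)\le\frac3{64}.
\]
Number the rows by nondecreasing $h_\ell$.

\emph{Cells.} Choose pairwise disjoint residue classes $R_\ell$ modulo $h_\ell$, all consisting of multiples of $8$. This can be done greedily, because row $\ell$ has $h_\ell/8$ candidates and earlier rows exclude at most $\sigma h_\ell<h_\ell/8$ of them. The points of $R_\ell$ cut $[0,T]$ into \emph{full} cells of length $h_\ell$ and at most two shorter end cells. As $T\ge(n_\ell+1)h_\ell$, there are at least $n_\ell$ full cells.

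\emph{Filling the cells.} Fix a row and write $h=h_\ell$. Fill each short cell with a single symbol. This is possible because at least $T-h\ge n_\ell h$ entries are still unplaced, so some symbol has $h$ unplaced copies.

Fill the full cells one at a time, as in the alias method of \citet{walker1977}. We maintain that there are at most as many unfinished symbols as empty cells. Suppose the rarest unfinished symbol has at most $h$ copies left. Put them all in the next cell and, if needed, complete it with the most frequent symbol, which then has more than $h$ copies. Otherwise every unfinished symbol has more than $h$ copies, so there are strictly fewer symbols than cells, and we fill the next cell with one symbol. The invariant persists in both cases. Every cell thus receives at most two symbols.

\emph{Ordering the cells.} Process the rows in order. Consider a cell $[c,c+h]$ with two symbols, the less frequent of which has $b\le h/2$ copies. We place these copies on $[c+u,c+u+b]$ for some $u\in\{1,\dots,h/2\}$. We require that neither endpoint be a multiple of $8$ or an endpoint chosen for an earlier row.

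The first requirement excludes at most $h/8$ values of $u$, and it forces both endpoints into the interior of the cell. An earlier row $\ell'$ has at most $h/h_{\ell'}+1\le2h/h_{\ell'}$ full cells meeting this interior. Each contributes at most two endpoints, and each endpoint excludes at most two values of $u$. So the second requirement excludes at most $8\sigma h<3h/8$ values, and a valid $u$ exists.

Row $\ell$ changes only at points of $R_\ell$ and at its chosen endpoints. No two rows share any of these instants.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simplex}]
\textbf{Part 1.} Sort the sites by nonincreasing $w_j$ and list $d_j$ consecutive copies of each site $j$. Append $aT-\sum_jd_j$ copies of an idle symbol of weight $0$. Cut the list into $a$ rows of length $T$, as in the wrap-around rule of \citet{mcnaughton1959}. However the rows are ordered, their $t$-th entries define an allocation $x(t)\in\X$, and the resulting schedule has total $d$.

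Let $u_\ell$ and $v_\ell$ be the largest and smallest weights in row $\ell$. The mean weight of that row is at most $v_\ell+(1-1/T)(u_\ell-v_\ell)$. Since $u_{\ell+1}\le v_\ell$, we have $\sum_\ell(u_\ell-v_\ell)\le\omega$. Hence, for every ordering and every $t$,
\[
w\tr x(t)\ge\sum_\ell v_\ell\ge\mu-(1-1/T)\omega .
\]

If row $\ell$ has $n_\ell$ distinct symbols, then $\sum_\ell(n_\ell-1)\le m$. Rows with $n_\ell=1$ never change. Put each other row in its own group, and let the size of a group be the sum of its values $n_\ell-1$. Merge two groups as long as their sizes sum to at most $T/128$. If at least two groups remain, their average size exceeds $T/256$. So at most $r$ groups remain. Each is a single row or satisfies the hypothesis of Lemma~\ref{lem:rows}. We can therefore order the rows so that at most $r$ of them change at any instant, which gives an $r$-schedule.

\textbf{Part 2.} A perfectly fair total is $\alpha'd^\star$ with $\alpha'D\le aT$, so $\alpha'\le\alpha$. This gives the upper bound. For the lower bound, apply Part~1 to $\alpha d^\star$.

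\textbf{Part 3.} Take $n=aT-1$ and $\tau_i=1$ for all $i$. Then $\bar T=T$ and $\alpha=1$, so a nonzero perfectly fair schedule gives each stakeholder exactly one unit in total. One period has benefit $a-1$ and the others have benefit $a$, while $\mu=a-1/T$. Consecutive allocations have disjoint supports, so their distance is at least $2a-1$. This forces $r'\ge a>n/T$.
\end{proof}

Since $\bar f=a\tau_1$, Part~2 determines the least attainable inefficiency to within $1/a$, for every instance and every horizon. At $T=\bar T>1$ we have $nL/\bar T>a\bar\tau/2$. The new guarantee therefore grows linearly in $a$, and it exceeds that of Theorem~\ref{thm:old} whenever $a\bar\tau\ge4\tau_1$. For smaller $a$, the older bound can be the larger of the two.

\begin{Ex}
Let $n=16$, $\tau=(16,15,\dots,1)$ and $a=100$. Then $L=720720$, $D=2436559$ and $\bar T=24366$. Theorem~\ref{thm:old} guarantees a benefit of $16$ per period. Theorem~\ref{thm:simplex} guarantees $458$ with one relocation per period, and it shows that no perfectly fair schedule of this length guarantees more than $473$.
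\end{Ex}

\subsection{Sparse Simplicial $\X$}

Here the resource is divisible, but at most $s$ sites may be served in a period. We write $\norm{x}_0$ for the number of nonzero entries of $x$.

\begin{theorem}\label{thm:sparse}
Let $m\ge2$, $a>0$ and $\X=\{x\in\R^m_{\ge0}:\sum_jx_j\le a,\ \norm x_0\le s\}$.
\begin{enumerate}
\item If $(s-2)T\ge m-2$, then every $d\in\R^m_{\ge0}$ with $\sum_jd_j\le aT$ is the total of a schedule with $T$ periods and zero loss.
\item In the diagonal case, $\theta(T)\le a\bar\tau$ for every $T$, with equality if $(s-2)T\ge n-2$.
\item If $(s-2)T<n-2$, there is a nonzero polynomial $\Pi$, depending only on $n,s,T$, such that $\theta(T)<a\bar\tau$ in every diagonal instance with $\Pi(\tau)\ne0$.
\end{enumerate}
\end{theorem}

Part~1 follows from the next lemma. A basic solution of a linear program gives the right \emph{total} number of nonzero entries, as in the consensus division results of \citet{goldberg2022}. The difficulty is to spread these entries evenly over the periods. We use the topological method of \citet{alon1987}, including his reduction to primes. The closest statement we know is the almost equicardinal necklace splitting theorem of \citet{jojic2021}, which concerns a prime power number of parts. For $s=1$, the complex below is a complex of graph homomorphisms studied by \citet{babson2006}.

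We use the following Borsuk--Ulam theorem \citep{volovikov1996}. Let $p$ be prime. Let $\Z/p$ act on a finite cell complex $Z$ with $\widetilde H_j(Z;\mathbb F_p)=0$ for all $j<N$, and linearly on $\R^N$ with $0$ as the only fixed vector. Then every continuous equivariant map $Z\to\R^N$ has a zero.

\begin{lemma}\label{lem:cara}
Let $A\in\R^{\kappa\times m}$ and $x^\star\in\R^m_{\ge0}$. Suppose that $s\ge\kappa\ge1$ and $(s-\kappa)T\ge m-\kappa$. Then $x^\star$ is the average of vectors $x(1),\dots,x(T)\ge0$ with $Ax(t)=Ax^\star$ and $\norm{x(t)}_0\le s$ for all $t$.
\end{lemma}

\begin{proof}
For $\mathbf s\in\Z_{\ge0}^T$, let $Z(m,\mathbf s)$ be the set of nonnegative $m\times T$ matrices with row sums $1$ and at most $s_t$ nonzero entries in column $t$. It is a subcomplex of a product $W_m$ of $m$ simplices, whose cells are indexed by the row supports $(F_1,\dots,F_m)$. With $\sigma=\sum_ts_t$ and coefficients in any field, we claim that
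\begin{equation}\label{eq:acyclic}
\widetilde H_j\bigl(Z(m,\mathbf s)\bigr)=0\qquad\text{for all }j<\sigma-m .
\end{equation}
As usual, the empty set has reduced homology in degree $-1$ only.

We use induction on $m$. For $m=0$ the complex is a point. For $m\ge1$, delete the columns with $s_t=0$. If none remains, \eqref{eq:acyclic} concerns only $j\le-2$ and holds. Otherwise $W_m$ is contractible, and \eqref{eq:acyclic} says that $H_j(W_m,Z(m,\mathbf s))=0$ for $j\le\sigma-m$. Filter the relative cellular chain complex by $|F_m|$. Each successive quotient is a direct sum, over the sets $F$ of a given size, of the chain complexes of the pairs
\[
\bigl(W_{m-1},\,Z(m-1,\mathbf s-\mathbf 1_F)\bigr),
\]
with degrees raised by $|F|-1$. By induction, such a summand has no homology in degrees up to
\[
\bigl(\sigma-|F|-(m-1)\bigr)+(|F|-1)=\sigma-m .
\]
The long exact sequences of the filtration now give \eqref{eq:acyclic}.

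Suppose that $T$ is prime. Let $Z=Z(m,(s,\dots,s))$, with $\Z/T$ shifting the columns cyclically. For $z\in Z$, put $x_j(t)=Tz_{jt}x^\star_j$. These vectors have average $x^\star$ and at most $s$ nonzero entries each. The map $z\mapsto(Ax(t)-Ax^\star)_{t\in[T]}$ is equivariant. It takes values in the space of $T$-tuples in $\R^\kappa$ with sum zero, which has dimension $N=\kappa(T-1)$ and no nonzero fixed vector. The hypothesis says that $sT-m\ge N$. By \eqref{eq:acyclic} and the Borsuk--Ulam theorem, the map has a zero, as required.

The case $T=1$ is immediate. If $T=T_1T_2$ with $T_1,T_2>1$, use induction on $T$. First split $x^\star$ into $T_1$ vectors with at most $s'=\kappa+(s-\kappa)T_2$ nonzero entries each. This is possible because $(s'-\kappa)T_1\ge m-\kappa$. Then split each of them, restricted to its support, into $T_2$ vectors. This is possible because $(s-\kappa)T_2=s'-\kappa$.
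\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
\textbf{Part 1.} Apply Lemma~\ref{lem:cara} to $x^\star=d/T$ and the matrix with rows $\mathbf 1\tr$ and $w\tr$.

\textbf{Part 2.} Suppose each stakeholder receives benefit $g$ over the horizon. Then $gn/\bar\tau=\sum_ig/\tau_i\le aT$, so $\mu=ng/T\le a\bar\tau$. For equality, apply Part~1 to $d_i=aT\bar\tau/(n\tau_i)$.

\textbf{Part 3.} Put $c_i=1/\tau_i$ and $b_i=c_i-\frac1n\sum_jc_j$. Suppose that $\theta(T)=a\bar\tau$. Then the inequalities of Part~2 are tight, so an optimal schedule uses exactly $a$ and yields exactly $a\bar\tau$ in each period. The numbers $z_{it}=\tau_ix_i(t)/g\ge0$ therefore satisfy
\begin{equation}\label{eq:z}
\sum_tz_{it}=1,\qquad\sum_iz_{it}=\frac nT,\qquad\sum_ib_iz_{it}=0 .
\end{equation}
Their support $G\subseteq[n]\times[T]$ has $|G|\le sT<n+2T-2$.

Fix any $G$ with $|G|<n+2T-2$. Let $V_G$ be the set of $c\in\R^n_{>0}$ for which \eqref{eq:z} has a nonnegative solution with support exactly $G$. This set is semialgebraic. We show that its interior is empty, which implies that it lies in the zero set of a nonzero polynomial \citep{bcr1998}. Multiplying these polynomials over all $G$, substituting $c_i=1/\tau_i$ and clearing denominators then gives $\Pi$.

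Suppose that $V_G$ has nonempty interior. A semialgebraic choice of solutions exists, and it is $C^1$ outside a nowhere dense set \citep{bcr1998}. So on some nonempty open set there is a $C^1$ solution $z(c)$ with support $G$. Choose $c$ in this set with $b(S)\ne0$ for all nonempty $S\subsetneq[n]$. View $G$ as a bipartite graph. By \eqref{eq:z}, it has no isolated vertex, and the stakeholders $S$ of any component satisfy $b(S)=0$. Hence $G$ is connected.

The homogeneous system
\[
u_i=v_t+\beta_tb_i\quad\text{for }(i,t)\in G,\qquad\sum_tv_t=\sum_t\beta_t=0
\]
has $n+2T$ unknowns and fewer equations. Let $(u,v,\beta)$ be a nonzero solution. Differentiate \eqref{eq:z} with respect to $c_j$. The derivative $\dot z$ vanishes outside $G$, has zero row and column sums, and satisfies $\sum_ib_i\dot z_{it}=1/T-z_{jt}$. Consequently,
\[
0=\sum_{i,t}u_i\dot z_{it}=\sum_t\beta_t\Bigl(\frac1T-z_{jt}\Bigr)=-\sum_t\beta_tz_{jt}\qquad\text{for every }j.
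\]
Together with \eqref{eq:z}, this gives
\[
u_j=\sum_tz_{jt}v_t\qquad\text{and}\qquad v_t=\frac Tn\sum_iz_{it}u_i .
\]
The value at each vertex of $G$ is thus an average, with positive coefficients, of the values at its neighbors. Since $G$ is connected, all $u_i$ and $v_t$ equal their maximum. Since $\sum_tv_t=0$, they all vanish. Finally, $b_i\ne0$ for all $i$ forces $\beta=0$, a contradiction.
\end{proof}

For $3\le s\le n$ and generic $\tau$, the least inefficiency compatible with perfect fairness is therefore first attained at exactly $\ceil{(n-2)/(s-2)}$ periods. Its value, $1-\bar\tau/\tau_1$, is the same as without the sparsity constraint.

\begin{remark}
\citet{lodi2021} ask whether their inefficiency bound can be lowered at the horizon $\ceil{n/s}$. It can. Theorem~\ref{thm:sparse} gives the exact optimum at that horizon whenever $(s-2)\ceil{n/s}\ge n-2$, for instance whenever $n=s+1\ge4$. With $n=s+1$ and equal $\tau_i$, their theorem requires $\bar\eta\ge1-1/s$, whereas $\bar\eta=0$ is attainable.
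\end{remark}

\section{Polymatroidal $\X$}\label{sec:poly}

Let $\rho:2^{[m]}\to\Z_{\ge0}$ be nondecreasing and submodular, with $\rho(\emptyset)=0$ and $a=\rho([m])\ge1$. Put
\[
P=\{x\in\R^m_{\ge0}:x(S)\le\rho(S)\text{ for all }S\subseteq[m]\},\qquad\X=P\cap\Z^m .
\]
This class contains the simplicial sets. It also models nested capacities on sites and districts, and fleets in which each vehicle may use only certain sites. Define
\[
k=\min\Bigl\{a,\floor{\tfrac{m+1}2}\Bigr\},\qquad T_0=9(m+1)k^3 .
\]
Note that $T_0=O(m^4)$, whatever the capacities and benefits are. The total of every schedule with $T$ periods lies in $TP\cap\Z^m$.

\begin{theorem}\label{thm:poly}
Let $0<\varepsilon\le1$ and $T\ge T_0/\varepsilon$. Every $d\in TP\cap\Z^m$ is the total of a schedule with $T$ periods such that
\begin{enumerate}
\item it is a $1$-schedule, and $x(T)=x(1)$;
\item its loss is at most $(1+\varepsilon)\omega$;
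\item $\bigl\|\sum_{t'\le t}x(t')-td/T\bigr\|_\infty\le3T_0/\varepsilon$ for every $t\le T$.
\end{enumerate}
\end{theorem}

Without transition constraints, Part~2 alone follows with the better constant $1-1/T$ from \citet{berczi2026}. Likewise, Part~3 alone follows with the constant $1$ from the method of \citet{mendoza2026}. Part~1 cannot be obtained by reordering such schedules. For example, a schedule of zero loss may consist of copies of just two distant allocations.

\subsection{Excursions}

We identify the bases of a matroid on a ground set $E$ with their incidence vectors. The \emph{distance} between bases $B$ and $C$ is $|B\setminus C|$, and bases at distance one are \emph{neighbors}. A \emph{walk} is a sequence of bases in which consecutive terms are equal or neighbors. We use the following standard facts \citep{schrijver2003,fujishige2005}.
\begin{enumerate}
\item[(F1)] The convex hull of the bases is $Q=\{y:y(S)\le\operatorname{rk}(S)\ \forall S\subseteq E,\ y(E)=\operatorname{rk}(E)\}$. Its edges join neighbors, and its nonempty faces are base polytopes of matroids.
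\item[(F2)] For a positive integer $q$, every integer point of $qQ$ is a sum of $q$ bases.
\item[(F3)] For bases $C,B$, there is a bijection $\pi:C\setminus B\to B\setminus C$ such that $C-e+\pi(e)$ is a basis for every $e\in C\setminus B$ \citep{brualdi1969}.
\item[(F4)] A nonempty intersection of the base polytope of an integer submodular function with a cube $v+[0,1]^E$, where $v\in\Z^E$, equals $v+Q$ for the base polytope $Q$ of a matroid.
\end{enumerate}

Traveling to a distant basis spends periods on intermediate bases, and this distorts the total. The next lemma cancels the distortion exactly, using only neighbors of the starting basis.

\begin{lemma}\label{lem:exc}
Consider a matroid with weights $w\in[0,\omega]^E$ in which all distances are at most $k$, where $k\ge1$. Let $H,B$ be bases and let $q\ge0$ be an integer. There is a walk $H,W_1,\dots,W_\ell$ ending at $H$ such that
\begin{enumerate}
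\item[(a)] $\sum_{i=1}^\ell(W_i-H)=q(B-H)$ and $q\le\ell\le q+2k^3$;
\item[(b)] $W_1,\dots,W_\ell$ contains at least $q-k^2$ consecutive copies of $B$;
\item[(c)] $w(W_i)\ge\min\{w(H)-\omega,\,w(B)\}$ for all $i$, and $w(W_i)\ge w(H)-\omega$ if $q=1$.
\end{enumerate}
We call $W_1,\dots,W_\ell$ an \emph{excursion}.
\end{lemma}

\begin{proof}
If $B=H$, take $q$ copies of $H$. Assume now that the distance is $p\ge1$.

\emph{Stars.} Call $S\subseteq E$ \emph{tight} for $H$ if $H(S)=\operatorname{rk}(S)$. The tangent cone of $Q$ at $H$ is
\[
K=\{z:z(E)=0,\ z(S)\le0\text{ for all $S$ tight for }H\}.
\]
By (F1), it is generated by the vectors $C-H$ with $C$ a neighbor of $H$. Each has the form $\mathbf 1_f-\mathbf 1_e$ with $e\in H$ and $f\notin H$. Writing $z\in K$ in terms of these generators is therefore a transportation problem. By total unimodularity, an integer $z\in K$ is a sum of exactly $z(E\setminus H)$ generators. Visit the corresponding neighbors one by one, returning to $H$ after each. We call this sequence the \emph{star} of $z$. It has length $2z(E\setminus H)$ and contributes $z$ to the sum in (a). All its terms have weight at least $w(H)-\omega$.

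If $q\le p(p-1)$, take the star of $q(B-H)$. Its length is $2qp\le2k^3$, and (b) is vacuous.

\emph{A path.} Let $q>p(p-1)$. By (F1), the smallest face of $Q$ containing $H$ and $B$ is the base polytope of a matroid. Starting at $C_0=H$, repeatedly apply (F3) in this matroid to the current basis $C_j$ and to $B$. Each time, perform the exchange with the largest gain in weight.

The gains of the exchanges given by (F3) sum to $w(B)-w(C_j)$. If the largest gain is nonnegative, then $w(C_{j+1})\ge w(C_j)$. If it is negative, then it is at least the sum of the gains, so $w(C_{j+1})\ge w(B)$. We obtain a walk $C_0,\dots,C_p=B$ in the face. Each $C_j$ is at distance $j$ from $H$ and has weight at least $\min\{w(H),w(B)\}$.

\emph{Cancellation.} We claim that
\[
z_j=j(B-H)-(C_j-H)\in K .
\]
Let $S$ be tight for $H$. If $S$ is also tight for $B$, then it is tight on the whole face, and $z_j(S)=0$. Otherwise $(B-H)(S)\le-1$, while $(H-C_j)(S)\le j$. So $z_j(S)\le0$, proving the claim.

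Let $z=2\sum_{j=1}^{p-1}z_j$. Since $z_j(E\setminus H)=j(p-1)$, we have $z(E\setminus H)=p(p-1)^2$. Take the sequence
\[
C_1,\dots,C_{p-1},\ \underbrace{B,\dots,B}_{q-p(p-1)},\ C_{p-1},\dots,C_1,\ H,
\]
followed by the star of $z$. The sum in (a) equals
\[
2\sum_{j=1}^{p-1}(C_j-H)+\bigl(q-p(p-1)\bigr)(B-H)+z=q(B-H).
\]
The length is $q+2p-1+p(p-1)(2p-3)$, which lies between $q$ and $q+2p^3$. Statement (b) and the first half of (c) hold by construction. If $q=1$, this case arises only for $p=1$, when $B$ is a neighbor of $H$. This gives the second half of (c).
\end{proof}

\subsection{Constructing the Schedule}

We write the average allocation as a convex combination of efficient bases. Bases with large coefficients then host excursions to the others. A basis with a large coefficient is also used to absorb rounding errors by \citet{arndt2026}, in a setting without transition constraints.

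\begin{proof}[Proof of Theorem~\ref{thm:poly}]
\textbf{Step 1: Reduction to a matroid.} Add an idle coordinate $x_0=a-x([m])$ with weight $w_0=0$. Let $E=\{0\}\cup[m]$ and $N=m+1$. This identifies $P$ with the base polytope of the submodular function that equals $\rho(S)$ for $0\notin S$ and $a$ for $0\in S$.

Let $v$ be the extended vector $d/T$ rounded down, and apply (F4). The extended vector equals $v+y$, where $y$ lies in a matroid base polytope $Q$ and $Ty$ is integral. This matroid has $N$ elements and rank at most $a$, so its distances are at most $k$. A basis $B$ gives the allocation $v+B$ restricted to $[m]$. Neighbors give allocations at $\ell_1$-distance at most $2$. It therefore suffices to construct a suitable walk with $T$ terms and sum $Ty$. From now on, write $\mu=w\tr y$.

\textbf{Step 2: Hubs.} Call a basis \emph{admissible} if its weight is at least $\mu-\omega$, and a \emph{hub} if its weight is at least $\mu-\varepsilon\omega$. The point $y$ is a convex combination of vertices of the polytope $Q\cap\{y':w\tr y'=\mu\}$. Such a vertex is either a basis of weight $\mu$, or a point $\lambda B^++(1-\lambda)B^-$ on an edge of $Q$ with $w(B^-)<\mu<w(B^+)$. In the second case,
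\[
\mu-w(B^-)=\lambda\bigl(w(B^+)-w(B^-)\bigr)\le\lambda\omega .
\]
So both endpoints are admissible, $B^+$ is a hub, and $B^-$ is a hub if $\lambda\le\varepsilon$. In all cases, the coefficients of hubs sum to at least $\varepsilon$.

Among all representations of $y$ as a convex combination of admissible bases, maximize the total coefficient of the hubs. The equations of this linear program have rank at most $N$. A basic optimal solution therefore gives
\[
y=\sum_{i=1}^g\lambda_iB_i,\qquad g\le N,\qquad\lambda_1\ge\dots\ge\lambda_h,\qquad\sum_{i=1}^h\lambda_i\ge\varepsilon,
\]
where $B_1,\dots,B_h$ are the hubs that occur.

\textbf{Step 3: One block.} Let $\Theta\ge T_0/\varepsilon$ be real. Let $q_1,\dots,q_g$ be nonnegative integers with $q_i\ge\lambda_i\Theta-1$, and let $A_1,\dots,A_{g'}$ be arbitrary bases, with $g'\le N$. We construct a walk that starts and ends at $B_1$, has sum $\sum_iq_iB_i+\sum_jA_j$, and uses only bases of weight at least $\mu-(1+\varepsilon)\omega$.

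Begin with $q_1$ copies of $B_1$. Then insert $B_2,\dots,B_g$ with multiplicities $q_2,\dots,q_g$, and finally each $A_j$ with multiplicity one. Every hub already inserted owns a \emph{run}, which is a possibly empty stretch of consecutive copies of it in the current walk. Initially the run of $B_1$ is the whole walk.

To insert $B$ with multiplicity $q$, choose a hub $H$ whose run has length at least $2k^3+1$. Take the excursion of Lemma~\ref{lem:exc} for $H,B,q$, and let $\ell$ be its length. Delete the last $\ell-q\le2k^3$ terms of the run, and put the excursion directly after the rest of the run. The result is still a walk from $B_1$ to $B_1$. Its length has increased by $q$, and its sum by
\[
-(\ell-q)H+\ell H+q(B-H)=qB .
\]
By (c), the new terms have the required weight. If $B$ is one of $B_2,\dots,B_h$, its run is the stretch given by (b).

We must check that a long enough run always exists. Each insertion shortens the existing runs by at most $2k^3$ in total. A new hub $B_i$ adds a run of length at least $\lambda_i\Theta-1-k^2\ge\lambda_i\Theta-2k^3$. Moreover, $\sum_{i\le j}\lambda_i\Theta\ge jT_0/h$ for every $j\le h$, because the hubs are sorted. When only $B_1,\dots,B_j$ have been inserted, with $j\le h$, the average run therefore has length at least
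\[
T_0/N-4k^3=5k^3 .
\]
At every later stage, the at most $N$ runs have total length at least
\[
T_0-4k^3g-2k^3g'\ge3Nk^3 .
\]
In both situations, some run has length at least $3k^3\ge2k^3+1$.

\textbf{Step 4: Concatenation.} Let $J=\floor{\varepsilon T/T_0}\ge1$ and $\Theta=T/J$, so that $T_0/\varepsilon\le\Theta<2T_0/\varepsilon$. Write $\{\cdot\}$ for the fractional part. The remainder
\[
R=Ty-\sum_i\floor{\lambda_iT}B_i=\sum_i\{\lambda_iT\}B_i
\]
is an integer point of $g'Q$, where $g'=\sum_i\{\lambda_iT\}$ is an integer less than $N$. By (F2), it is a sum of bases $A_1,\dots,A_{g'}$.

For $b=1,\dots,J$, build a block by Step~3 with
\[
q_i=\floor{b\lambda_i\Theta}-\floor{(b-1)\lambda_i\Theta},
\]
including the bases $A_j$ only when $b=J$. Every block starts and ends at $B_1$. Their concatenation is thus a walk with $T$ terms and sum $Ty$, and it satisfies Parts~1 and~2.

For Part~3, use $\sum_i\lambda_i(B_i-y)=0$. After $b<J$ complete blocks, the accumulated deviation from $y$ is
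\[
\sum_i\floor{b\lambda_i\Theta}(B_i-y)=-\sum_i\{b\lambda_i\Theta\}(B_i-y),
\]
whose entries have absolute value at most $N$. A block has at most $\Theta+2N$ terms, and each term changes each entry by at most one. Hence the deviation never exceeds $\Theta+3N\le3T_0/\varepsilon$.
\end{proof}

\subsection{Consequences and Limits}

Theorem~\ref{thm:poly} preserves the total, so it applies to every unfairness measure, even when perfect fairness is impossible. For $T\ge T_0$, take any schedule whose periods all yield at least $\theta$. It can be replaced by an equally fair $1$-schedule whose periods all yield at least $\theta-(1+T_0/T)\omega$. In the diagonal case we obtain the following extension of Theorem~\ref{thm:old}.

\begin{corollary}\label{cor:poly}
In the diagonal case, suppose that $\rho(\{i\})\ge1$ for all $i$, and define
\[
\bar T=\max_{S\ne\emptyset}\ceil{\frac{d^\star(S)}{\rho(S)}},\qquad\alpha=\min_{S\ne\emptyset}\floor{\frac{T\rho(S)}{d^\star(S)}} .
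\]
No nonzero schedule with fewer than $\bar T$ periods is perfectly fair. For every $T\ge\max\{\bar T,T_0\}$, we have $\theta(T)\le\alpha nL/T$, and there is a nonzero perfectly fair $1$-schedule in which every period yields at least
\[
\frac{\alpha nL}T-\Bigl(1+\frac{T_0}T\Bigr)\tau_1 .
\]
\end{corollary}

\begin{proof}
The vector $\alpha'd^\star$, with $\alpha'$ a nonnegative integer, lies in $TP$ if and only if $\alpha'\le\alpha$. Also, $\alpha\ge1$ if and only if $T\ge\bar T$. Apply Theorem~\ref{thm:poly} to $\alpha d^\star$ with $\varepsilon=T_0/T$.
\end{proof}

If $\bar T\ge T_0$, the shortest perfectly fair horizon is thus the same with one relocation per period as with no restriction. Otherwise it is at most $T_0$. Since $\bar T$ involves a least common multiple, it can be exponential in $n$, while $T_0$ is polynomial.

\begin{remark}
The loss bound is asymptotically optimal as $T$ grows. With one site, $a=1$ and $d=T-1$, every schedule has loss $(1-1/T)\omega$. Also, Part~3 of Theorem~\ref{thm:simplex} with $a=2$ shows that any valid $T_0$ must exceed $m/2$ for odd $m\ge3$. Our value of $T_0$ therefore has the optimal order when $a$ is bounded.
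\end{remark}

Finally, the polymatroid assumption cannot be relaxed among down-closed sets, even if efficiency is ignored.

\begin{prop}\label{prop:converse}
Let $\X\subseteq\Z^m_{\ge0}$ be finite, nonempty and down-closed. Suppose that, for arbitrarily large $T$, every total of a schedule with $T$ periods is also the total of a $1$-schedule with $T$ periods. Then $\operatorname{conv}\X$ is an integer polymatroid.
\end{prop}

\begin{proof}
Let $[u,v]$ be an edge of $\operatorname{conv}\X$. Take such a $T$ with $T>\norm{u-v}_\infty$, and let $d=u+(T-1)v$. The point $d/T$ lies on the edge and is not integral. So a $1$-schedule with total $d$ stays on the edge and is not constant. Hence the edge is parallel to $\mathbf 1_i$, to $\mathbf 1_i-\mathbf 1_j$ or to $\mathbf 1_i+\mathbf 1_j$, for some $i\ne j$.

In the last case, the edge contains points $x$ and $x+\mathbf 1_i+\mathbf 1_j$ of $\X$. The points $x+\mathbf 1_i$ and $x+\mathbf 1_j$ also belong to $\X$ and have the same midpoint. They would then lie on the edge too, which is impossible.

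After we append the coordinate $x_0=-x([m])$, every edge is therefore parallel to a difference of two unit vectors. Such a polytope is the base polytope of the submodular function $S\mapsto\max_{x\in\X}x(S)$ \citep[Section~17]{fujishige2005}. The inequalities with $0\in S$ amount to $x\ge0$, because $0\in\X$. The others define an integer polymatroid.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For linear benefits, perfect fairness over time is compatible with near-optimal efficiency in every period and with very few relocations. We proved this with tight bounds for simplicial sets, and beyond a polynomial horizon for all polymatroids. For sparse simplicial sets, we found the exact generic horizon for optimal efficiency.

Several questions remain. We do not know whether $T_0=O(m)$ suffices for all polymatroids. In the sparse case, we have not determined $\theta(T)$ for $\ceil{n/s}\le T<\ceil{(n-2)/(s-2)}$, and our proof of Lemma~\ref{lem:cara} does not give an efficient algorithm. The nonlinear coverage benefits in the ambulance model of \citet{lodi2021} are also outside the scope of our theorems.

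\end{document}
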